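# Randomized low-rank approximations without moment assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the randomized SVD when the entries of the random matrix are independent copies of an arbitrary real random variable. We give a sufficient number of samples for a prescribed error. It depends on the distribution only through a truncated variance, and all constants are absolute. For sub-Gaussian entries this improves both the sample size and the error bound of Saibaba and Międlar. We also prove a lower bound for every distribution. It matches the upper bound up to a constant factor under a doubling condition, which covers finite variance and power-law tails. Guarantees independent of the matrix size turn out to hold exactly when the variance is finite. With Cauchy entries, the worst-case number of samples grows like the square root of the number of columns.

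## 1. Introduction

The randomized SVD approximates $A\in\mathbb R^{m\times n}$ by projecting it onto the range of $(AA^\top)^qA\Omega$, where $\Omega\in\mathbb R^{n\times\ell}$ is random. Its accuracy is well understood for Gaussian $\Omega$ [4, 6]. For other distributions, one would like to know how many samples $\ell$ give the same accuracy, and which feature of the distribution decides this.

Saibaba and Międlar [14, Theorem 3.3] consider independent, centered, unit-variance entries with sub-Gaussian norm at most $K$. For target rank $k$ and failure probability $\delta$, they require $\ell\ge CK^4(k+\log(4/\delta))$. In the notation of Section 2, their error bound is

$$\|A-\widehat A\|_2^2\le\|\Sigma_\perp\|_2^2+\frac{CK^2\gamma_k^{4q}}{\ell}\Big(\|\Sigma_\perp\|_F^2+\big(k+\log(4/\delta)\big)\|\Sigma_\perp\|_2^2\Big).\tag{1.1}$$

They also report good numerical results with Cauchy entries, and ask whether moment conditions are needed. We answer this question for random matrices with independent, identically distributed entries.

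**Contributions and Outline.**

1. Theorem 3.3 gives a number of samples that guarantees $\|A-\widehat A\|_2^2\le\|\Sigma_\perp\|_F^2/r$ for a chosen $r>0$. The entries need not be centered or symmetric, and need not have any moments.
2. For sub-Gaussian entries and $r=k$, this number is $O(k+K^2\log(2K)\log(8k/\delta))$. At the sample size required for (1.1), the factor $K^2$ and the term $(k+\log(4/\delta))\|\Sigma_\perp\|_2^2$ can both be deleted from that bound.
3. Theorem 3.4 gives a lower bound of the same form. For tails of order $t^{-\alpha}$ with $0<\alpha<2$, the two theorems identify the leading term $r^{\alpha/2}\big(n\log(4(k+r)/\delta)\big)^{1-\alpha/2}$.
4. Theorem 3.5 shows that finite variance is necessary and sufficient for guarantees that do not depend on $n$.

Section 2 fixes notation, Section 3 states and discusses the results, and Section 4 proves them.

**Previous work and applications.** For Gaussian $\Omega$, a squared error of order $\|\Sigma_\perp\|_F^2/\ell$ follows from [6] and from the study of random sections of ellipsoids [9]. Mendelson [12] treats random sections for isotropic vectors under a small-ball condition. For one fixed law with finite variance, that method leads to bounds of the same form with law-dependent constants. We therefore regard the sufficiency half of Theorem 3.5 as essentially known.

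Lynch-Davies and Webb [11] improve the sub-Gaussian theory of [14] and extend it to infinite dimensions. Universality results are available under higher-moment assumptions [3, 13] and for random right singular vectors [22]. Camaño, Epperly, Meyer and Tropp [1] obtain constant-factor Frobenius bounds from isotropy and injectivity. These two properties alone do not give relative error [20].

For sparse signs, injectivity with $O(k)$ samples at logarithmic sparsity is due to Tropp [21]. Heidary [8] proves optimal two-sided bounds for the related SparseStack model. Without finite variance, Tikhomirov [19] and Han [7] bound the smallest singular value of a matrix with independent entries. Low-rank approximation requires more, namely joint control of two dependent projections of $\Omega$.

To our knowledge, the bound that is uniform over all laws, the guarantees for infinite variance, and the lower bounds are new. The upper bound also applies to the Nyström method (Section 3.4).

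**Random matrices not covered.** We use independence within each column, so the three column models of [14] are not treated. We need $\ell$ to exceed a constant multiple of $k$, so the results say nothing about small additive oversampling.

## 2. Background

The letters $c,C$, with or without numerical subscripts, denote positive absolute constants. We have not optimized them. We write $\preceq$ for the semidefinite order and $\asymp$ for equality up to constant factors.

### 2.1. Truncated variances

Let $X$ be a real random variable that is not almost surely constant. Let $X'$ be an independent copy and put $\xi=X-X'$. For $y\ge0$ and $s>0$ define

$$\varphi(y)=\mathbb E\min\{\xi^2,y\},\qquad v(s)=\max\{t\ge0:\ \varphi(st)\ge t\}.$$

The function $\varphi$ is continuous, concave and nondecreasing. For $y>0$ we have $0<\varphi(y)\le y$, and $\varphi(y)/y$ is nonincreasing with limit $0$ at infinity. It follows that $v$ is finite and nondecreasing, and that

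$$\varphi(s\,v(s))=v(s).\tag{2.1}$$

Moreover, $v(s)>0$ when $s\,\mathbb P\{\xi\ne0\}>1$, and $v(s)\to\mathbb E\xi^2=2\operatorname{Var}X\in(0,\infty]$ as $s\to\infty$. One can think of $v(s)$ as the variance visible in $s$ draws of $\xi$.

### 2.2. Randomized SVD

Given $\Omega$ and an integer $q\ge0$, form $Y=(AA^\top)^qA\Omega$. Let the columns of $Q$ be an orthonormal basis of the range of $Y$. The method returns $\widehat A=QQ^\top A$. We assume exact arithmetic.

### 2.3. Setup for the analysis

Let $m\ge n$ and $1\le k<\operatorname{rank}A$. Split the full SVD after the $k$ largest singular values:

$$A=U_k\Sigma_kV_k^\top+U_\perp\Sigma_\perp V_\perp^\top .$$

Put $\gamma_k=\sigma_{k+1}/\sigma_k$, $\Omega_1=V_k^\top\Omega$ and $\Omega_2=V_\perp^\top\Omega$. The usual structural bound [6, 14] uses the pseudoinverse $\Omega_1^\dagger$, but any right inverse will do.

**Lemma 2.1 (Structural bound).** *If $\Omega_1G=I$, then in both the spectral and the Frobenius norm*

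$$\|A-\widehat A\|^2\le\|\Sigma_\perp\|^2+\gamma_k^{4q}\|\Sigma_\perp\Omega_2G\|^2 .$$

*Proof.* See Section 4.1.

## 3. Main results

### 3.1. Connection to null spaces

A good right inverse exists whenever the null space of $\Omega^\top$ is well placed.

**Lemma 3.1.** *Suppose that $\|x\|_2\le\rho\|b\|_2$ whenever $x=V_ka+V_\perp\Sigma_\perp^\top b$ satisfies $\Omega^\top x=0$. Then there is a matrix $G$ with $\Omega_1G=I$ and $\|\Sigma_\perp\Omega_2G\|_2\le\rho$. Moreover, $\|A-\widehat A\|_2\le\rho$ for every $q\ge0$.*

*Proof.* See Section 4.1.

To verify the hypothesis we may subtract, rescale or discard columns of $\Omega$, since none of these operations shrinks the null space. We will need only a lower bound on a regularized sample covariance matrix. This is why heavy tails can be handled.

### 3.2. Independent entries

**Definition 3.2 (Independent entries).** The entries of $\Omega\in\mathbb R^{n\times\ell}$ are independent copies of a real random variable $X$ that is not almost surely constant.

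Given $r>0$ and $\delta\in(0,1)$, set

$$u=\log\frac{4(k+r)}{\delta},\qquad \mathcal N(w)=\frac{rw}{\varphi(rw/u)}\quad(w>0).$$

The function $\mathcal N$ is nondecreasing. It satisfies $\mathcal N(w)\ge u>1$, and $\mathcal N(\lambda w)\le\lambda\,\mathcal N(w)$ for $\lambda\ge1$.

**Theorem 3.3 (Independent entries).** *Let $\Omega$ satisfy Definition 3.2 with $v(n)>0$, and let*

$$n\ge\ell\ge C_0\big(k+\mathcal N(v(n))\big).\tag{3.1}$$

*With probability at least $1-\delta$, there is a matrix $G$ such that*

$$\Omega_1G=I,\qquad\|\Sigma_\perp\Omega_2G\|_2^2\le\|\Sigma_\perp\|_F^2/r,\tag{3.2}$$

*and for every $q\ge0$*

$$\|A-\widehat A\|_2^2\le\min\Big\{\frac{\|\Sigma_\perp\|_F^2}{r},\ \|\Sigma_\perp\|_2^2+\gamma_k^{4q}\frac{\|\Sigma_\perp\|_F^2}{r}\Big\},$$

$$\|A-\widehat A\|_F^2\le\Big(1+\gamma_k^{4q}\,\frac kr\Big)\|\Sigma_\perp\|_F^2 .$$

*Here $C_0$ is an absolute constant.*

*Proof.* See Section 4.2.

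To compare with (1.1), suppose that $X$ has mean zero, unit variance and fourth moment $\kappa$. Then $v(n)\le\mathbb E\xi^2=2$ and $\mathbb E\xi^4\le8\kappa$. By the Cauchy–Schwarz inequality,

$$\varphi(y)\ge y\,\mathbb E\frac{\xi^2}{\xi^2+y}\ge\frac{2y}{4\kappa+y}.$$

Hence $v(n)>0$ for $n>2\kappa$, and $\mathcal N(v(n))\le\mathcal N(2)\le r+2\kappa u$. So it suffices that

$$n\ge\ell\ge C(k+r+\kappa u).\tag{3.3}$$

If $X$ has sub-Gaussian norm at most $K$, splitting at $X^2=4K^2\log(2K)$ gives $\kappa\le CK^2\log(2K)$. When $\ell\ge CK^4(k+\log(4/\delta))$, condition (3.3) therefore holds with $r=c\ell$, and

$$\|A-\widehat A\|_2^2\le\|\Sigma_\perp\|_2^2+C\gamma_k^{4q}\|\Sigma_\perp\|_F^2/\ell .$$

Unlike [14], we do not bound $\|\Sigma_\perp\Omega_2\Omega_1^\dagger\|_2$. In fact (3.2) is false for $G=\Omega_1^\dagger$, even for Gaussian $\Omega$. In that case, if $\Sigma_\perp$ has rank one, the ratio $\|\Sigma_\perp\Omega_2\Omega_1^\dagger\|_2^2/\|\Sigma_\perp\|_F^2$ is distributed as $\chi^2_k/\chi^2_{\ell-k+1}$, which has order $k/\ell$. The matrix $G$ appears only in the analysis, and the algorithm is unchanged.

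### 3.3. Necessary number of samples

The lower bound uses the following variant of $v(n)$, where the minimum is over integers $i$:

$$\underline v(n,\ell)=\min_{1\le i\le1+\log\ell}\ 2^i\,v(2^{-12}n/i).$$

**Theorem 3.4 (Lower bound).** *Let $\Omega$ satisfy Definition 3.2. Assume that $\delta\le1/4$, $\ell\ge u$, $n\ge C_1(\ell+k+r)$ and $\underline v(n,\ell)>0$. If*

$$\ell\le c_0\,\mathcal N(\underline v(n,\ell)),$$

*then there is a matrix $A\in\mathbb R^{n\times n}$, depending only on $n,k,r$, such that for $q=0$*

$$\mathbb P\big\{\|A-\widehat A\|_2^2>\|\Sigma_\perp\|_F^2/r\big\}>\delta .$$

*Here $c_0$ and $C_1$ are absolute constants.*

*Proof.* See Section 4.3.

The condition $\ell\ge k$ is necessary for rank reasons. Thus, for every law, the necessary and sufficient conditions differ only by absolute constants and by replacing $v(n)$ with a quantity that is at least $v(cn/\log(e\ell))$.

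Suppose in addition that $0<v(2s)\le\Lambda v(s)$ for all $s\ge s_0$. Then $v(n)\le\Lambda^{13+\log_2i}\,v(2^{-12}n/i)$ for the relevant $i$, provided $n\ge2^{12}s_0(1+\log\ell)$. Hence $\underline v(n,\ell)\ge c(\Lambda)v(n)$, and the two conditions agree up to a factor depending only on $\Lambda$.

The next result identifies the laws that admit guarantees independent of $n$. Its second part holds for any fixed number of subspace iterations.

**Theorem 3.5 (Finite variance).** *Let $\Omega$ satisfy Definition 3.2.*

1. *If $\operatorname{Var}X<\infty$, the conclusions of Theorem 3.3 hold whenever $n\ge\ell\ge C_X(k+r+\log(1/\delta))$. The constant $C_X$ depends only on the law of $X$.*
2. *If $\operatorname{Var}X=\infty$, fix any $\ell\ge1$, $q\ge0$ and $\sigma>1$. There are matrices $A_t$ of growing size, whose nonzero singular values are $\sigma$ and $\ell$ ones, such that $\|A_t-\widehat A_t\|_2\to\sigma=\|A_t\|_2$ in probability.*

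*Proof.* See Section 4.4.

### 3.4. Summary and applications of the results

A sparse Rademacher variable takes the values $\pm\sqrt s$ with probability $1/(2s)$ each and is zero otherwise. It has $\varphi(y)\asymp\min\{y/s,1\}$, and $v(n)\asymp1$ for $n\ge Cs$.

If $\mathbb P\{|X|>t\}\asymp t^{-\alpha}$ for large $t$, with $0<\alpha<2$, then $\xi$ has tails of the same order. In that case $\varphi(y)\asymp\min\{y,y^{1-\alpha/2}\}$, and $v(n)\asymp n^{2/\alpha-1}$ for large $n$. Substituting in (3.1) gives the following table.

| Entries | Order of the number of samples |
|---|---|
| Unit variance, fourth central moment $\kappa$ | $k+r+\kappa u$ |
| Centered, unit variance, sub-Gaussian norm $K$ | $k+r+K^2\log(2K)\,u$ |
| Sparse Rademacher | $k+r+su$ |
| Fixed law with finite variance | $k+r+u$ |
| Tails of order $t^{-\alpha}$, $0<\alpha<2$ | $k+u+r^{\alpha/2}(nu)^{1-\alpha/2}$ |
| Cauchy | $k+u+\sqrt{nru}$ |

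The constants in the fourth and fifth rows depend on the law, and the others are absolute. For large $n$, the last four rows are sharp in the range of Theorem 3.4. The last row does not conflict with the experiments in [14], because it describes a worst case that grows with $n$.

For positive semidefinite $A$, the Nyström error equals $A^{1/2}(I-\Pi)A^{1/2}$, where $\Pi$ projects onto the range of $A^{1/2}\Omega$. Apply Theorem 3.3 to $A^{1/2}$ with $q=0$. Under (3.1), with probability at least $1-\delta$, this error has spectral norm at most $r^{-1}\sum_{j>k}\lambda_j(A)$ and trace at most $(1+k/r)\sum_{j>k}\lambda_j(A)$.

## 4. Proofs

### 4.1. Auxiliary results

*Proof of Lemma 2.1.* Let $E=I-QQ^\top$. We have $EY=0$ and

$$YG\Sigma_k^{-2q}=U_k\Sigma_k+U_\perp(\Sigma_\perp\Sigma_\perp^\top)^q\,\Sigma_\perp\Omega_2G\,\Sigma_k^{-2q}.$$

Hence $\|EU_k\Sigma_k\|\le\gamma_k^{2q}\|\Sigma_\perp\Omega_2G\|$. In either norm, $\|EA\|^2\le\|EU_k\Sigma_k\|^2+\|EU_\perp\Sigma_\perp\|^2$. ∎

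*Proof of Lemma 3.1.* Put $Z=\Sigma_\perp\Omega_2$ and $\mathcal K=\{(a,b):\Omega_1^\top a+Z^\top b=0\}$. On $\mathcal K$ we have $\|a\|_2\le\rho\|b\|_2$. So $b\mapsto a$ is a well-defined linear map of norm at most $\rho$ on a subspace. Extend it by zero to a matrix $F$.

The columns of $\begin{bmatrix}I\\-F^\top\end{bmatrix}$ are orthogonal to $\mathcal K$, so they lie in the range of $\begin{bmatrix}\Omega_1\\Z\end{bmatrix}$. This gives $G$ with $\Omega_1G=I$ and $ZG=-F^\top$.

If $y$ is a unit vector orthogonal to the range of $A\Omega$, apply the hypothesis to $x=A^\top y$ with $b=U_\perp^\top y$. It gives $\|A^\top y\|_2\le\rho$, which is the error bound for $q=0$.

Finally, let $\Pi$ project onto a subspace $\mathcal Y$ and $\Pi'$ onto $A^\top\mathcal Y$. Then $A(I-\Pi')=(A-\Pi A)(I-\Pi')$, so $\|A-A\Pi'\|_2\le\|A-\Pi A\|_2$. Applying this to $A$ and then to $A^\top$ shows that the error does not increase with $q$. ∎

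**Lemma 4.1.** *Let $Y_1,\dots,Y_M\in[0,L]$ be adapted to a filtration, each with conditional mean at least $\mu$ given the past. Then $\mathbb P\{\sum_jY_j\le M\mu/4\}\le e^{-M\mu/(4L)}$.*

*Proof.* Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E\exp(-\sum_jY_j/L)\le e^{-M\mu/(2L)}$. Apply Markov's inequality. ∎

The next lemma turns a statement of constant probability into an exponential bound on the number of exceptional directions. Its proof follows the induction that Talagrand [18] uses for control by several points. Let $\nu(F)$ be the number of negative eigenvalues of a symmetric matrix $F$.

**Lemma 4.2.** *Let $\omega_1,\omega_2,\dots$ be i.i.d. random vectors and $S_M=\sum_{j\le M}\omega_j\omega_j^\top$. For symmetric $F$ put $\pi_M(F)=\mathbb P\{F+S_M\succeq0\}$. Then*

$$\mathbb E\,2^{\nu(F+S_{2M})}\le1/\pi_M(F).$$

*Proof.* We use induction on $M$, for all $F$ at once. The case $M=0$ is clear. For $M\ge1$ assume $\pi_M(F)>0$, and put $g(x)=\pi_{M-1}(F+xx^\top)$ and $g^*=\sup_xg(x)$.

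Adding a positive semidefinite rank-one matrix never increases $\nu$, and it decreases $\nu$ by at most one. Apply the induction hypothesis to $\omega_3,\dots,\omega_{2M}$ and $F+xx^\top$, with $x=\omega_1$, with $x=\omega_2$, and with arbitrary $x$. This gives

$$\mathbb E\big[2^{\nu(F+S_{2M})}\mid\omega_1,\omega_2\big]\le\min\Big\{\frac1{g(\omega_1)},\frac1{g(\omega_2)},\frac2{g^*}\Big\}=\frac1{g^*H},$$

where $H=\max\{H_1,H_2\}$ and $H_i=\max\{g(\omega_i)/g^*,1/2\}$.

Let $h=\mathbb EH_1$. Since $h\ge\pi_M(F)/g^*$, it remains to show that $\mathbb E[h/H]\le1$. As $H\in[1/2,1]$,

$$h/H\le1-(H-h)_++2(h-H)_+ .$$

We also have

$$(H-h)_+\ge(H_1-h)_++\mathbf 1_{\{H_1\le h\}}(H_2-h)_+,\qquad(h-H)_+\le\mathbf 1_{\{H_1\le h\}}(h-H_2)_+ .$$

Put $p=\mathbb P\{H_1\le h\}$ and $\beta=\mathbb E(H_1-h)_+=\mathbb E(h-H_1)_+$. Then $\mathbb E[h/H]\le1-(1+p)\beta+2p\beta\le1$. ∎

### 4.2. Independent entries

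In this subsection $\omega,\omega_1,\omega_2,\dots\in\mathbb R^n$ are independent vectors whose entries are independent copies of a symmetric variable $\zeta$. We write $\zeta_1,\dots,\zeta_n$ for the entries of $\omega$, and keep the notation $S_M$. Theorem 3.3 will follow from the next statement.

**Theorem 4.3.** *Let $P$ be an orthogonal projector of rank $k\ge1$ and let $T\succeq0$. Assume that*

$$B_0\succeq I,\qquad B_0^{-1}\preceq P+T,\qquad\mathbb E\,\omega^\top T\omega\le2^{-30}.\tag{4.1}$$

*Let $u\ge\max\{1,\log(k+\operatorname{tr}T)\}$ and $\mu=\mathbb E\min\{\zeta^2,1/u\}$. If $N\ge C_2k$ and $N\mu\ge C_2$, then $B_0+S_N\succeq2I$ with probability at least $1-3e^{-u}$.*

The proof uses the potential

$$\Psi(R)=\sum_{a=1}^n\mathbb E\min\{R_{aa}\zeta^2,1\},\qquad R\succeq0,$$

which is concave and nondecreasing in $R$.

We also need one fact about random signs. Put $d_R=\sum_aR_{aa}\zeta_a^2$. Given the magnitudes $|\zeta_a|$, the form $\omega^\top R\omega$ has mean $d_R$ and second moment at most $3d_R^2$. The Paley–Zygmund inequality gives

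$$\mathbb P\big\{\omega^\top R\omega\ge d_R/2\ \big|\ |\zeta_1|,\dots,|\zeta_n|\big\}\ge1/12 .\tag{4.2}$$

The first of three lemmas shows that $O(k)$ samples make the potential small. It combines a sample compression argument [10] with the classical exchange property of subsets of maximal determinant.

**Lemma 4.4.** *Assume (4.1) and $M\ge Ck$. Then $\Psi((B_0+S_M)^{-1})\le2^{-9}$ with probability at least $1-\exp(-2^{-18}M)$.*

*Proof.* Call a vector $x$ *tame* if $x^\top Tx\le2^{-13}$. By Markov's inequality, $\omega$ is tame with probability at least $1-2^{-17}$.

Suppose $\Psi=\Psi(R)>2^{-9}$. The sum $\sum_a\min\{R_{aa}\zeta_a^2,1\}$ has mean $\Psi$ and second moment at most $\Psi+\Psi^2$. By the Paley–Zygmund inequality it is at least $\Psi/2$ with probability at least $2^{-12}$. With (4.2), this gives $\omega^\top R\omega>2^{-11}$ with probability at least $2^{-16}$. Therefore

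$$\Psi(R)>2^{-9}\quad\Longrightarrow\quad\mathbb P\{\omega\text{ is tame and }\omega^\top R\omega>2^{-11}\}\ge2^{-17}.\tag{4.3}$$

For $J\subset\{1,\dots,M\}$ write $B_J=B_0+\sum_{j\in J}\omega_j\omega_j^\top$, and let $h=2^{13}k$. We claim that there is always a set $J$ with $|J|\le h$ such that

$$\omega_i^\top B_J^{-1}\omega_i\le2^{-11}\quad\text{for every tame }\omega_i\text{ with }i\notin J.\tag{4.4}$$

If at most $h$ samples are tame, take all of them. Otherwise let $J$ maximize $\det B_J$ among sets of $h$ tame samples.

Fix a tame $\omega_i$ with $i\notin J$. Put $J'=J\cup\{i\}$ and $\lambda_j=\omega_j^\top B_{J'}^{-1}\omega_j$ for $j\in J'$. Since $\det B_{J'\setminus\{j\}}=(1-\lambda_j)\det B_{J'}$, maximality shows that $\lambda_i$ is the smallest of the $\lambda_j$.

Let $F$ have columns $\omega_j$, $j\in J'$, and put $H=F^\top B_0^{-1}F$. Then $H\preceq F^\top PF+F^\top TF$, and the first summand has rank at most $k$. By Weyl's inequality,

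$$\sum_{j\in J'}\lambda_j=\operatorname{tr}\big(H(I+H)^{-1}\big)\le k+\operatorname{tr}(F^\top TF)\le2^{-12}(h+1).$$

Hence $\lambda_i\le2^{-12}$ and $\omega_i^\top B_J^{-1}\omega_i=\lambda_i/(1-\lambda_i)\le2^{-11}$. This proves the claim.

If the conclusion of the lemma fails, then $\Psi(B_J^{-1})>2^{-9}$ for every $J$. Fix $J$ with $|J|\le h$ and condition on its samples. By (4.3), this inequality and (4.4) hold together with probability at most $\exp(-2^{-17}(M-h))$. There are at most $(eM/h)^h$ such sets, so a union bound finishes the proof when $M\ge Ck$. ∎

The second lemma is the main step. It splits a diagonal matrix off $\omega\omega^\top$ so that the remainder does not increase the inverse on average. Following an inverse through rank-one updates comes from the barrier method of Batson, Spielman and Srivastava, in the random form of [17]. The additional point here is that an isolated large entry can be moved into the diagonal part, whatever its size.

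**Lemma 4.5.** *Let $B\succ0$ and $R=B^{-1}$, with $\Psi(R)\le2^{-7}$. There are a symmetric matrix $W$ and a diagonal matrix $D\succeq0$, both functions of $B$ and $\omega$, such that*

$$W+D\preceq\omega\omega^\top,\qquad B+W\succ0,\qquad\mathbb E(B+W)^{-1}\preceq R,$$

*and $\mathbb E\min\{D_{aa},L\}\ge\frac18\mathbb E\min\{\zeta^2,L\}$ for every index $a$ and every $L>0$.*

*Proof.* Write $\Psi=\Psi(R)$. Call the index $a$ *large* if $R_{aa}\zeta_a^2>1/16$. The expected number of large indices is at most $16\Psi\le1/8$.

Write $\omega=y+z$, where $z$ keeps the large entries and $y$ keeps the others. The matrix $\Gamma=\mathbb E\,yy^\top$ is diagonal, and $\operatorname{tr}(R\Gamma)\le\Psi$. In particular $\Gamma\preceq\Psi B$ and $\Gamma R\Gamma\preceq\Psi\Gamma$.

**Step 1. The splitting.** Let $E_0$ be the event that no index is large. For $a\ge1$, let $E_a$ be the event that $a$ is the only large index and $y^\top Ry\le1/4$. Let $\chi$ equal $1$ on $E_0$, equal $-1$ on $\bigcup_{a\ge1}E_a$, and vanish elsewhere. Define

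$$W=\chi\,yy^\top-\tfrac14\Gamma,\qquad D=\tfrac14\Gamma+\tfrac12\sum_{a\ge1}\mathbf 1_{E_a}\zeta_a^2\,e_ae_a^\top .$$

On $E_0$ we have $W+D=\omega\omega^\top$. On $E_a$ we have $W+D=\frac12zz^\top-yy^\top\preceq\omega\omega^\top$, because $z=\omega-y$. Elsewhere $W+D=0$. Also $W\succeq-\frac14(1+\Psi)B\succeq-\frac12B$.

**Step 2. The inverse.** For $t\ge-1/2$ we have $(1+t)^{-1}\le1-t+2t^2$. Applied to $R^{1/2}WR^{1/2}$, this gives

$$(B+W)^{-1}\preceq R-R\,(W-2WRW)\,R.\tag{4.5}$$

By symmetry and independence, $\mathbb E[\mathbf 1_{E_0}yy^\top]$ is diagonal and dominates $\frac78\Gamma$. Since $\chi\ge2\cdot\mathbf 1_{E_0}-1$, we get $\mathbb EW\succeq\frac12\Gamma$.

An entrywise computation gives

$$\mathbb E[(y^\top Ry)\,yy^\top]=\operatorname{tr}(R\Gamma)\,\Gamma+2\Gamma R\Gamma+\operatorname{diag}\big(R_{aa}(\mathbb Ey_a^4-3\Gamma_{aa}^2)\big)\preceq\big(3\Psi+\tfrac1{16}\big)\Gamma,$$

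where we used $R_{aa}y_a^2\le1/16$. Since $WRW\preceq2(y^\top Ry)yy^\top+\frac18\Gamma R\Gamma$, it follows that

$$\mathbb E[WRW]\preceq\big(7\Psi+\tfrac18\big)\Gamma\preceq\tfrac14\Gamma .$$

Taking expectations in (4.5) gives $\mathbb E(B+W)^{-1}\preceq R$.

**Step 3. The diagonal part.** Condition on a value of $\zeta_a$ that makes $a$ large. Then $E_a$ has probability at least $1-\frac18-4\Psi\ge\frac12$. Hence

$$\mathbb E\min\{D_{aa},L\}\ge\tfrac14\mathbb E\min\{z_a^2,L\}.$$

We also always have $\min\{D_{aa},L\}\ge\frac14\min\{\Gamma_{aa},L\}\ge\frac14\mathbb E\min\{y_a^2,L\}$. Average the two bounds. ∎

The third lemma treats one fixed direction.

**Lemma 4.6.** *Let $B\succeq I$ with $\Psi(B^{-1})\le1/2$, and let $w$ be a unit vector. Let $u\ge1$ and $\mu=\mathbb E\min\{\zeta^2,1/u\}$. If $M\mu\ge2^{19}$, then*

$$\mathbb P\{w^\top(B+S_M)^{-1}w\ge1/16\}\le e^{-16u}.$$

*Proof.* Put $R=B^{-1}$, $f(B)=1/(w^\top Rw)$ and $x=Rw/\|Rw\|_2$. The Sherman–Morrison formula and $w^\top Rw\le\|Rw\|_2$ give

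$$\Delta:=f(B+\omega\omega^\top)-f(B)\ge\frac{(x^\top\omega)^2}{1+\omega^\top R\omega}.$$

Condition on the magnitudes $|\zeta_a|$. Apply (4.2) to $xx^\top$, and Markov's inequality to $\omega^\top R\omega$. With probability at least $1/24$ we have both $(x^\top\omega)^2\ge\frac12\sum_ax_a^2\zeta_a^2$ and $\omega^\top R\omega\le24d_R$. By concavity of $t\mapsto\min\{t,1/u\}$,

$$\mathbb E\min\{\Delta,1/u\}\ge\frac1{24\cdot48}\sum_ax_a^2\,\mathbb E\min\Big\{\frac{\zeta_a^2}{1+d_R},\frac1u\Big\}.$$

The event $\sum_{b\ne a}R_{bb}\zeta_b^2<1$ is independent of $\zeta_a$ and has probability at least $1-\Psi(R)\ge1/2$. On this event $1+d_R\le2+\zeta_a^2$, since $R_{aa}\le1$. Moreover $\min\{t/(2+t),1/u\}\ge\frac13\min\{t,1/u\}$ for $t\ge0$. Therefore $\mathbb E\min\{\Delta,1/u\}\ge2^{-13}\mu$.

The hypotheses on $B$ persist when samples are added. Apply Lemma 4.1 to the successive increments of $f$, truncated at $1/u$. It gives $f(B+S_M)>2^{-15}M\mu\ge16$, except with probability at most $e^{-16u}$. ∎

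*Proof of Theorem 4.3.* Let $M=\lfloor N/4\rfloor$. We use three batches of $M$, $2M$ and $M$ samples. Let $B_1,B_2,B_3$ be the matrices obtained by adding the batches to $B_0$ in turn. Any remaining samples only increase the sum. For large $C_2$ we have $M\mu\ge2^{19}$, and so $M\ge2^{19}u$.

**Step 1. Reducing the potential.** By Lemma 4.4, $\Psi(B_1^{-1})\le2^{-9}$ except with probability at most $e^{-u}$. Condition on such a first batch.

**Step 2. A bound with constant probability.** We show that $\pi_M(B_1-8I)\ge1/2$. Take $M$ fresh samples, with sum of outer products $S$, and set $H_0=B_1$.

If $\Psi(H_{j-1}^{-1})\le2^{-7}$, obtain $W_j,D_j$ from Lemma 4.5, applied to $H_{j-1}$ and the $j$th sample. Otherwise put $W_j=0$ and $D_j=I/u$. In both cases set $H_j=H_{j-1}+W_j$. Let $D=\sum_{j\le M}D_j$.

Since $\Psi$ is concave and nondecreasing, $\Psi(H_j^{-1})$ is a nonnegative supermartingale. By the maximal inequality, it stays at most $2^{-7}$ with probability at least $3/4$. On that event,

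$$B_1+S\succeq H_M+D\succeq D .$$

Apply Lemma 4.1 to the variables $\min\{(D_j)_{aa},1/u\}$, whose conditional means are at least $\mu/8$. This gives $\mathbb P\{D_{aa}<16\}\le e^{-16u}$.

Let $\Pi$ be the coordinate projector onto $\{a:D_{aa}<16\}$. Since $\operatorname{tr}B_1^{-1}\le k+\operatorname{tr}T\le e^u$, we have $\mathbb E\operatorname{tr}(\Pi B_1^{-1})\le e^{-15u}$. So with probability at least $3/4$ we have $\operatorname{tr}(\Pi B_1^{-1})\le1/16$, which implies $16\Pi\preceq B_1$. When both events hold,

$$2(B_1+S)\succeq D+16\Pi\succeq16I .$$

**Step 3. Few exceptional directions.** Let $\mathcal W$ be spanned by the eigenvectors of $B_2$ with eigenvalue below $8$. Step 2 and Lemma 4.2 give $\mathbb E\,2^{\dim\mathcal W}\le2$. Hence $\dim\mathcal W\le3u$, except with probability at most $2\cdot8^{-u}\le e^{-u}$. Condition on such a second batch.

**Step 4. Removing the exceptional directions.** Take a $1/4$-net of the unit sphere of $\mathcal W$ with at most $9^{3u}$ points. By Lemma 4.6, $w^\top B_3^{-1}w\le1/16$ on the net, except with probability at most $9^{3u}e^{-16u}\le e^{-u}$. The standard net estimate then gives $w^\top B_3^{-1}w\le1/8$ for all unit $w\in\mathcal W$.

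The same bound holds on $\mathcal W^\perp$, because $B_3^{-1}\preceq B_2^{-1}$. Decompose a unit vector as $x=x_1+x_2$ along $\mathcal W\oplus\mathcal W^\perp$. Then

$$\|B_3^{-1/2}x\|_2\le(\|x_1\|_2+\|x_2\|_2)/\sqrt8\le1/2 .$$

Thus $B_3\succeq4I$. ∎

*Proof of Theorem 3.3.* Neither (3.1) nor the conclusions change when $X$ is rescaled. We may therefore assume $v(n)=1$, so that $\varphi(n)=1$ by (2.1). Condition (3.1) then gives $\ell\ge C_0u$ and $\ell\,\varphi(r/u)\ge C_0r$.

**Step 1. Symmetrizing and discarding columns.** Differences of disjoint pairs of columns of $\Omega$ give $\lfloor\ell/2\rfloor$ independent vectors with independent entries distributed as $\xi$. Keep those in which every squared entry is at most $n$.

Since $\mathbb P\{\xi^2>n\}\le1/n$, each vector is kept with probability at least $(1-1/n)^n\ge1/4$. By Lemma 4.1, the number $N$ of kept vectors is at least $\ell/48$, except with probability at most $e^{-\ell/48}\le e^{-u}$.

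Condition on which vectors are kept. Their entries are independent copies of a symmetric variable $\xi_0$, distributed as $\xi$ given $\xi^2\le n$. We have $\mathbb E\xi_0^2\le2$ and

$$\mathbb E\min\{\xi_0^2,r/u\}\ge\varphi(r/u)-\frac r{un}\ge\frac12\varphi(r/u),$$

because $r/(un)\le r/\ell\le\varphi(r/u)/C_0$.

**Step 2. Applying Theorem 4.3.** Multiply the kept vectors by $2^{-16}r^{-1/2}$ and call them $\omega_1,\dots,\omega_N$. With $\tau=\|\Sigma_\perp\|_F^2$, put

$$P=V_kV_k^\top,\qquad T=r\,V_\perp\Big(\frac{\Sigma_\perp^\top\Sigma_\perp}{\tau}+\frac In\Big)V_\perp^\top,\qquad B_0=I+T^\dagger .$$

Then $\operatorname{tr}T\le2r$, condition (4.1) holds, and $u\ge\log(k+\operatorname{tr}T)$. Also $\mu\ge2^{-33}\varphi(r/u)/r$. For large $C_0$ this gives $N\mu\ge C_2$ and $N\ge C_2k$. Hence $T^\dagger+S_N\succeq I$, with total failure probability at most $4e^{-u}\le\delta$.

**Step 3. Combining the steps.** Let $x=V_ka+V_\perp\Sigma_\perp^\top b$ satisfy $\Omega^\top x=0$. Each $\omega_j$ lies in the range of $\Omega$, so $S_Nx=0$. Therefore

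$$\|x\|_2^2\le x^\top T^\dagger x\le\frac\tau r\|b\|_2^2 .$$

Lemma 3.1 gives (3.2) and the first spectral bound. Lemma 2.1 gives the other two bounds, since $\Sigma_\perp\Omega_2G$ has $k$ columns. ∎

### 4.3. Necessary number of samples

We use the following case of the restricted invertibility theorem of Spielman and Srivastava [16]. Cook [2] also uses that theorem in the study of smallest singular values.

**Theorem 4.7.** *Let $\Pi$ be an orthogonal projector on $\mathbb R^N$ of rank at least $N/2$. There is a set $J$ of at least $\lfloor N/8\rfloor$ coordinates such that $\|\Pi z\|_2^2\ge\|z\|_2^2/8$ for every $z$ supported on $J$.*

*Proof of Theorem 3.4.* Write $w=\underline v(n,\ell)$, $d=k+\lfloor r/8\rfloor$ and $N=\lfloor n/2\rfloor-d$. For large $C_1$ we have $N\ge\max\{n/4,2\ell,r,8\}$.

**Step 1. The matrix.** For $i\le d+N$, let row $i$ of $A$ be $\sigma_i(e_{2i-1}-e_{2i})^\top/\sqrt2$. Let the other rows vanish. Choose

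$$\sigma_i^2=\begin{cases}16/r,&i\le k,\\8/r,&k<i\le d,\\1/N,&d<i\le d+N.\end{cases}$$

Then $\|\Sigma_\perp\|_F^2\le2$. The first $d$ rows of $\sqrt2A\Omega$ have the form $\sigma_ix_i^\top$, and the next $N$ rows form a matrix $Z$. The entries of the $x_i$ and of $\sqrt NZ$ are independent copies of $\xi$.

Suppose $Z$ has full column rank, and fix $i\le d$. Let $y$ have entry $1/\sigma_i$ in position $i$, the block $-Z(Z^\top Z)^{-1}x_i$ in positions $d+1,\dots,d+N$, and zeros elsewhere. Then $y^\top A\Omega=0$ and $\|A^\top y\|_2\ge1$. Hence

$$\|A-\widehat A\|_2^2\ge\frac1{\|y\|_2^2}\ge\frac1{r/8+x_i^\top(Z^\top Z)^{-1}x_i}.\tag{4.6}$$

**Step 2. Distances between columns.** Let $\Delta_j$ be the squared distance from column $j$ of $Z$ to the span of the other columns. We claim that, whenever $v(s)>0$,

$$\mathbb P\{\Delta_j\le2^{-12}v(s)\}\le e^{-n/(1024s)}.\tag{4.7}$$

Condition on the other columns. Then $N\Delta_j=\|\Pi g\|_2^2$, where $\Pi$ is a fixed projector of rank at least $N/2$ and $g$ has independent entries distributed as $\xi$. Take $J$ from Theorem 4.7, so that $|J|\ge N/16\ge n/64$. Condition also on the entries of $g$ outside $J$, and let $g'$ be obtained by resampling the entries in $J$.

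If both $g$ and $g'$ satisfy the event in (4.7), then

$$\|g-g'\|_2^2\le32\cdot2^{-12}Nv(s)\le|J|\,v(s)/8 .$$

By symmetry and (2.1), $\mathbb E\min\{(g_a-g'_a)^2,s\,v(s)\}\ge v(s)/2$ for $a\in J$. Lemma 4.1 bounds the probability of the last display by $e^{-|J|/(8s)}$. Taking a square root and removing the conditioning proves (4.7).

**Step 3. Bounding $(Z^\top Z)^{-1}$.** Let $i_*=\lfloor1+\log\ell\rfloor$. Taking $s=2^{-12}n/i$ in (4.7) gives

$$\mathbb P\{\Delta_j\le2^{-12-i}w\}\le e^{-4i},\qquad1\le i\le i_* .$$

Let $E$ be the event that $\Delta_j>2^{-12-i_*}w$ for all $j$. Then $\mathbb P(E^c)\le\ell e^{-4i_*}\le1/8$, and

$$\mathbb E[\mathbf 1_E/\Delta_j]\le\frac1w\sum_{i=0}^{i_*-1}2^{13+i}e^{-4i}\le\frac{2^{14}}w .$$

On $E$ the matrix $Z$ has full column rank, and the diagonal entries of $(Z^\top Z)^{-1}$ are the numbers $1/\Delta_j$. Changing the sign of a column preserves both $E$ and the law of $Z$. Hence $\mathbb E[\mathbf 1_E(Z^\top Z)^{-1}]$ is diagonal. By Markov's inequality, for each fixed $x$, with probability at least $3/4$ the event $E$ holds and

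$$x^\top(Z^\top Z)^{-1}x\le2^{17}\|x\|_2^2/w.\tag{4.8}$$

**Step 4. A short row.** This step adapts a truncation argument of Bao, Lee and Xu, as presented in [7, Lemma 2.3]. Put $L=rw/u$. The hypothesis reads $\ell\varphi(L)\le c_0rw=c_0uL$. Hence

$$\mathbb P\{\xi^2>L\}\le c_0u/\ell\le c_0\le1/2 .$$

So all squared entries of $x_i$ are at most $L$ with probability at least $e^{-2c_0u}$. Given this event, the mean of $\|x_i\|_2^2$ is at most $2c_0rw$. Using Markov's inequality and $k+r\le9d$, we get, for small $c_0$,

$$\mathbb P\{\|x_i\|_2^2\le20c_0rw\}\ge0.9\Big(\frac\delta{36d}\Big)^{2c_0}\ge\frac{0.8\,\delta^{2c_0}}d .$$

By independence, some $i\le d$ has this property with probability at least $1-\exp(-0.8\,\delta^{2c_0})\ge\delta^{2c_0}/2$.

**Step 5. Combining the steps.** The $x_i$ are independent of $Z$, so (4.8) applies to the first short row. Take $c_0\le2^{-25}$. With probability at least $\frac38\delta^{2c_0}$, some $i\le d$ satisfies $x_i^\top(Z^\top Z)^{-1}x_i\le r/8$. This probability exceeds $\delta$ because $\delta\le1/4$. On this event, (4.6) gives

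$$\|A-\widehat A\|_2^2\ge4/r>\|\Sigma_\perp\|_F^2/r .\qquad∎$$

### 4.4. Finite variance

*Proof of Theorem 3.5.* For the first part, let $\beta=\mathbb E\xi^2<\infty$. Concavity gives $\varphi(t\beta)\ge\min\{t,1\}\varphi(\beta)$. For large $C_X$ we have $v(n)>0$, and

$$\mathcal N(v(n))\le\mathcal N(\beta)\le\frac{\beta}{\varphi(\beta)}\max\{r,u\}.$$

Since $u\le2(k+r)+\log(1/\delta)$, Theorem 3.3 applies.

For the second part we use Esseen's concentration inequality [5], [15, Chapter 2]. It states that a sum of $t$ independent copies of $X$ lies in a given interval of length $\lambda$ with probability at most $C\lambda/\sqrt{t\,\varphi(\lambda^2)}$.

Let $n=1+t\ell$, and split $\{2,\dots,n\}$ into $\ell$ blocks of size $t$. Let $A_t\in\mathbb R^{n\times n}$ have first row $\sigma e_1^\top$. Let its next $\ell$ rows be the indicator vectors of the blocks divided by $\sqrt t$, and let its other rows vanish.

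The sketch $Y$ has first row $\sigma^{2q+1}x^\top$, where $x^\top$ is the first row of $\Omega$. Its next $\ell$ rows form a square matrix $Z$ with independent entries. Each entry of $Z$ lies in a given interval of fixed length $b$ with probability at most $Cb/\sqrt{\varphi(b^2t)}$. This tends to zero as $t\to\infty$, because the variance is infinite.

Condition on all columns of $Z$ but one, and choose a unit vector orthogonal to them. It has a coordinate of modulus at least $\ell^{-1/2}$. Condition also on the other coordinates of the remaining column. The interval bound shows that the distance from this column to the span of the others tends to infinity in probability.

These distances are the reciprocals of the row norms of $Z^{-1}$. So $Z$ is invertible with probability tending to one, and $Z^{-1}\to0$ in probability. The vector $y=(1,\,-\sigma^{2q+1}Z^{-\top}x,\,0)$ satisfies $y^\top Y=0$. Since the law of $x$ does not depend on $t$, we have $\|y\|_2\to1$ in probability. The claim follows from

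$$\sigma\ge\|A_t-\widehat A_t\|_2\ge\sigma/\|y\|_2 .\qquad∎$$

## 5. Conclusions

For independent entries, the number of samples is governed by the truncated variance at two scales. The value $v(n)$ measures how strongly the trailing singular directions can pollute a sample. The value $\varphi(rv(n)/u)$ measures how much the least well sampled leading direction gains from each sample. Several questions remain.

1. What is the exact order of the number of samples for laws that fail the doubling condition?
2. Can the term $C_0k$ in (3.1) be replaced by $(1+\varepsilon)k$, with the other constant depending only on $\varepsilon$?
3. What is the sharp order for $q\ge1$, and for the Frobenius norm, when the variance is infinite?
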